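# OPTIMAL RATES FOR WEIGHTED BOOTSTRAP APPROXIMATIONS TO THE DISTRIBUTION OF A HEAVY-TAILED MEAN

Claude

*Autonomous unpublished manuscript*

*Abstract:* For a mean attracted to a stable law of exponent $1<\alpha<2$, the subsample bootstrap can be less accurate than the stable approximation. We ask whether some other way of resampling does better. We admit all weighted bootstraps whose weights are independent of the data and sum to zero, allow the law of the weights to depend on the true distribution, and measure error by expected uniform distance. Under a two-term expansion of the characteristic function, Cramér's condition and a sign condition on a Mellin transform, the smallest possible error has exact order $n^{-(2-\alpha)/(4-\alpha)}$ if the stable limit is symmetric, and $n^{-(\alpha-1)(2-\alpha)/\alpha}$ if it is skewed. Both rates are slower than that of the limit law. The sign condition is close to necessary for inverse powers of a symmetric variable whose density is smooth and positive at the origin. There, if the transform takes a positive value, weights adapted to the distribution achieve error $O(n^{-1/2+\epsilon})$ for each $\epsilon>0$.

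*Key words and phrases:* Lower bound, Mellin transform, rate of convergence, Richardson extrapolation, stable law, subsample bootstrap, weighted bootstrap.

## 1. Introduction

The ordinary bootstrap does not consistently estimate the distribution of a mean attracted to a non-normal stable law (Athreya (1987)). Consistency is restored by taking smaller resamples, but at a cost. Hall and Jing (1998) found that, in a model with a symmetric stable limit, the best choice of resample size still leaves an error of larger order than that of a fitted stable law.

Their comparison optimizes a single integer. One might also resample without replacement, attach signs to the resampled values, use Dirichlet or heavy-tailed weights, or mix resamples of many sizes. It is natural to ask whether the poor performance belongs to one algorithm or to resampling itself. We address this question by optimizing over the entire joint law of the weights, subject only to their being independent of the data and summing to zero.

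Under a second-order regularity condition, the answer depends on the sign of a Mellin transform. For symmetric data this is essentially the absolute moment $E|Y-EY|^q$, continued analytically into the range $\alpha<q\le2$ where the moment itself is infinite. When the transform is negative, as it is for Student's $t$ and for the distribution simulated by Hall and Jing, every weighted bootstrap loses to the stable law, and we find the best rate exactly. For a symmetric limit it is faster than Hall and Jing's rate, and is achieved by alternating the signs of the resampled values. For a skewed limit their rate is optimal. On the other hand, in a smooth symmetric version of their model the barrier disappears as soon as the transform takes a positive value. Weights with a power-law tail, whose index is a zero of a related transform, then come arbitrarily close to the root-$n$ rate.

General bootstrap weights were studied by Mason and Newton (1992), and their second-order accuracy under moment conditions by Hall and Mammen (1994). For heavy tails the closest work is that of del Barrio and Matrán (2000), who proved consistency for weights of low resampling intensity, and of Ishwaran, James and Zarepour (2009), who treated a Bayesian analogue of the subsample bootstrap. Other remedies include studentized subsampling (Romano and Wolf (1999)), a wild bootstrap with a conditional target (Cavaliere, Georgiev and Taylor (2013)) and a parametric bootstrap (Cornea-Madeira and Davidson (2015)). We know of no earlier lower bound that holds for all weights in this setting, nor of a weighted bootstrap shown to improve on Hall and Jing's rate.

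The results are stated in Section 2, the rates are tabulated in Section 3, and proofs are given in Section 4.

## 2. Main Results

### 2.1. Introduction and summary

Let $Y,Y_1,Y_2,\ldots$ be independent and identically distributed with mean $\mu$. Put $Z=Y-\mu$, $Z_j=Y_j-\mu$ and $\psi(t)=E(e^{itZ})$. We assume that
$$1-\psi(t)=\Psi(t)+bt^2+o(t^2)\ \text{ as } t\downarrow0,\qquad \sup_{t>\epsilon}|\psi(t)|<1\ \text{ for all }\epsilon>0,\tag{2.1}$$
where $\Psi(t)=ae^{i\theta}t^\alpha$, $1<\alpha<2$, $a>0$, $|\theta|<\pi/2$ and $b$ is real. The model of Hall and Jing (1998, Section 2.3) satisfies (2.1) with $\theta=0$, and $b$ is their $a_2$.

Write $G_n$ for the distribution function of $S_n=n^{-1/\alpha}\sum_{j\le n}Z_j$, and $H$ for the stable law whose characteristic function is $h(t)=e^{-\Psi(t)}$ for $t>0$. The law $H$ is symmetric if and only if $\theta=0$. With $\|\cdot\|$ denoting the supremum norm, (2.1) implies that
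$$\|G_n-H\|=O(n^{1-2/\alpha}).\tag{2.2}$$

A *weighted bootstrap* is specified by a random vector $W=(W_1,\ldots,W_n)$, independent of $\mathcal X=\{Y_1,\ldots,Y_n\}$, with $\sum W_j=0$. It estimates $G_n$ by
$$\widehat G_W(x)=P\Big(\sum_{j\le n}W_jY_j\le x\,\Big|\,\mathcal X\Big).$$
Equivalently, it uses a statistic $\sum V_j(Y_j-\bar Y)$ in which the $V_j$ are unrestricted. The weights need not be independent, exchangeable or integrable, and any normalizing constant is absorbed into them. Our interest is in
$$R_n=\inf_W E\|\widehat G_W-G_n\|.$$
The sampling distribution is fixed in this infimum, so the law of $W$ may be chosen with full knowledge of it.

Two examples will be important. If $Y_1^*,Y_2^*,\ldots$ are drawn with replacement from $\mathcal X$, the *subsample bootstrap* and the *alternating bootstrap* are based respectively on
$$m^{-1/\alpha}\sum_{j\le m}(Y_j^*-\bar Y)\qquad\text{and}\qquad m^{-1/\alpha}\sum_{j\le m}(-1)^jY_j^*\quad(m\text{ even}).$$

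The sign condition is
$$b<0\quad\text{and}\quad K(q)\equiv\int_0^\infty\{|1-\psi(t)|-at^\alpha\}\,t^{-1-q}\,dt<0\ \text{ for all }\alpha<q<2.\tag{2.3}$$
The integral converges, by (2.1). Subsection 2.3 shows that under (2.3), $R_n$ has the order of
$$\zeta_n=n^{-(2-\alpha)/(4-\alpha)}\qquad\text{or}\qquad\eta_n=n^{-(\alpha-1)(2-\alpha)/\alpha},$$
according as $\theta=0$ or $\theta\ne0$. Subsection 2.4 describes what happens when (2.3) fails.

### 2.2. Practical implications

In their model, Hall and Jing obtained the rate $\eta_n$ for the optimally tuned subsample bootstrap. For a stable law with estimated parameters they obtained $\xi_n=n^{1-2/\alpha}\vee(n^{-2/5}\log n)$. For every $1<\alpha<2$ we have $\xi_n=o(\zeta_n)$ and $\zeta_n=o(\eta_n)$.

Thus, when the limit is symmetric, alternating the signs improves on their bootstrap rate at no computational cost. It does so by removing the need to centre at $\bar Y$. Under (2.3) no further change of weights can improve the rate, and the asymptotic method stays ahead. In particular, the gain made by Hall and Jing's hybrid, which mixes a fitted stable law with the bootstrap, cannot then be reproduced by mixing bootstraps with one another.

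### 2.3. Limits to the accuracy of resampling

**Theorem 2.1.** *Assume (2.1) and (2.3), with $\theta=0$. Then $R_n\asymp\zeta_n$. This order is attained by the alternating bootstrap with $m\asymp n^{\alpha/(4-\alpha)}$.*

**Theorem 2.2.** *Assume (2.1) and (2.3), with $\theta\ne0$. Then $R_n\asymp\eta_n$. This order is attained by the subsample bootstrap with $m\asymp n^{\alpha-1}$.*

In both cases $R_n/\|G_n-H\|\to\infty$, by (2.2). The upper bounds do not require (2.3).

**Remark 2.1. Symmetric examples**

Suppose $Z$ has a symmetric density $c|x|^{-\alpha-1}-r(x)$, where $r\ge0$ and $\int x^2r(x)\,dx<\infty$. Then
$$1-\psi(t)-at^\alpha=-\int(1-\cos tx)\,r(x)\,dx<0,$$
so (2.1) and (2.3) hold. This covers Student's $t$ with $\alpha$ degrees of freedom, the symmetric Pareto law, and $Y=(\operatorname{sgn}X)|X|^{-1/\alpha}$ with $X$ standard Normal.

**Remark 2.2. Skewed examples**

Let $Y$ be compound Poisson, with Lévy density $c_+\alpha x^{-\alpha-1}$ for $x>1$ and $c_-\alpha|x|^{-\alpha-1}$ for $x<-1$, where $c_++c_->0$. Put
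$$L(x)=1+ix-e^{ix}.$$
Then $\psi=e^{-\Phi}$, where $\Phi(t)$ is the integral of $L(tx)$ against this density, and $\Psi(t)$ is the same integral with the density extended to $0<|x|\le1$. Hence (2.1) holds with $b<0$. The real and imaginary parts of $L$ are nonnegative on $(0,\infty)$, so $0<\operatorname{Re}\Phi<\operatorname{Re}\Psi$ and $|\operatorname{Im}\Phi|\le|\operatorname{Im}\Psi|$. Therefore $|1-\psi|\le|\Phi|<at^\alpha$, and (2.3) holds. The optimal rate is $\zeta_n$ if $c_+=c_-$, and $\eta_n$ under any imbalance, however slight.

**Remark 2.3. Source of the lower bounds**

Under (2.3) the bias is essentially at least as large as $\sum W_j^2$, and cannot be cancelled by mixing different weight vectors. So the weights must be small. But small weights make the estimator depend on the few largest observations, and hence make it variable. The phenomenon resembles the saturation of nonnegative kernel estimators. Indeed $\zeta_n=n^{-\rho/(2\rho+1)}$ with $\rho=(2/\alpha)-1$, a form familiar from tail estimation (Hall and Welsh (1984)).

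### 2.4. Properties when the sign condition fails

Let $Y=(\operatorname{sgn}X)|X|^{-1/\alpha}$, where $1<\alpha<2$. Assume that

> $X$ has a symmetric density $f$, which is infinitely differentiable in a neighbourhood of the origin and satisfies $f(0)>0$.  (2.4)

Define
$$M(q)=\int_{-\infty}^\infty|x|^{-q/\alpha}\{f(x)-f(0)\}\,dx,\qquad\alpha<q\le2.$$
This is the analytic continuation of $E|Y|^q$. It tends to $-\infty$ as $q\downarrow\alpha$.

**Theorem 2.3.** *Assume (2.4).*

(i) *If $M(q)<0$ for all $q\in(\alpha,2]$, then $R_n\asymp\zeta_n$.*

(ii) *If $M(q)>0$ for some $q\in(\alpha,2]$, then $R_n=O(n^{-1/2+\epsilon})$ for each $\epsilon>0$.*

In case (ii), therefore, $R_n=o(\xi_n)$ for every $\alpha$.

**Remark 2.4. A sharp transition**

Let $X$ be an equal mixture of $N(\delta,1)$ and $N(-\delta,1)$, with $\delta\ge0$. Then $f(x)/f(0)=e^{-x^2/2}\cosh\delta x$. For each $q$, the ratio $M(q)/f(0)$ is negative when $\delta\le1$ and increases strictly to infinity with $\delta$. Hence there is a finite $\delta^*\ge1$ such that (i) applies for $\delta<\delta^*$ and (ii) for $\delta>\delta^*$. The tail exponent is the same throughout; it is the body of the distribution that decides.

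**Remark 2.5. The weights in case (ii)**

The weights are built from a Poisson process with a power-law intensity, as in the series of LePage, Woodroofe and Zinn (1981). If the power is a zero of the relevant Mellin transform, such weights produce no bias beyond a change of scale. They can then be perturbed in either direction while the intensity remains positive. In effect, Richardson extrapolation (Bickel and Yahav (1988)) is carried out inside a single bootstrap. Real zeros of Mellin transforms play a comparable role in Linnik's theory of identically distributed linear forms (Kagan, Linnik and Rao (1973)).

**Remark 2.6. Scope**

The construction in (ii) uses $\alpha$ and the zero just mentioned. It shows what weights can achieve, and is not offered as a data-driven procedure. We do not settle the boundary case $\max M=0$, and do not claim that (2.3) is necessary for asymmetric distributions. The lower bounds do not cover studentized statistics, or weights whose law is chosen from the same sample.

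## 3. Numerical Comparison

Table 3.1 gives the exponents of $n^{-1}$ in the three rates, ignoring logarithms. The entries are evaluated from the formulae, not simulated. The benefit of alternating signs is greatest for $\alpha$ near 1.

Table 3.1. Exponents of the rates $\eta_n$, $\zeta_n$ and $\xi_n$

| $\alpha$ | 1.1 | 1.3 | 1.5 | 1.7 | 1.9 |
|---|---|---|---|---|---|
| Subsample bootstrap, $\eta_n$ | 0.082 | 0.162 | 0.167 | 0.124 | 0.047 |
| Alternating bootstrap, $\zeta_n$ | 0.310 | 0.259 | 0.200 | 0.130 | 0.048 |
| Fitted stable law, $\xi_n$ | 0.400 | 0.400 | 0.333 | 0.176 | 0.053 |

## 4. Proofs

Positive constants $c,C$ may depend on the sampling distribution, but not on $n$, $m$ or $W$. By (2.1), and since $2\alpha>2$, we have $\log\psi(t)=-\Psi(t)-bt^2+o(t^2)$ as $t\downarrow0$. Also, for all real $t$,
$$|\psi(t)|\le\exp\{-c\min(1,|t|^\alpha)\},\qquad|1-\psi(t)|\le C|t|^\alpha.\tag{4.1}$$
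Since $Z$ is in the domain of normal attraction of $H$, we have $x^\alpha P(\pm Z>x)\to c_\pm$, where $c_++c_->0$ and $c_+-c_-$ has the sign of $\theta$ (Ibragimov and Linnik (1971), Section 2.6).

Let $F_1,F_2$ be distribution functions with characteristic functions $g_1,g_2$. The smoothing inequality, combined with Esseen's bound for the concentration function (Petrov (1975), Chapters V and III), gives for all $T>0$,
$$\|F_1-F_2\|\le C\int_0^T\{t^{-1}|g_1(t)-g_2(t)|+T^{-1}|g_2(t)|\}\,dt.\tag{4.2}$$
Conversely, call $\varrho$ a *test function* if it is complex-valued, infinitely differentiable and compactly supported in $(0,\infty)$. Its Fourier transform has an integrable derivative, so integration by parts gives
$$\Big|\int\varrho\,(g_1-g_2)\,dt\Big|\le C(\varrho)\|F_1-F_2\|.\tag{4.3}$$

**Proof of Theorems 2.1 and 2.2.** There are six steps.

**Step (a). Upper bounds**

Let $2\le m\le n$, $x=t/m^{1/\alpha}$ and $0<t\le T=c_1m^{1/\alpha}$, where $c_1$ is small. Then
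$$|\psi(x)^m-h(t)|\le Cm^{1-2/\alpha}t^2\exp(-ct^\alpha).\tag{4.4}$$
Since $T^{-1}=O(m^{1-2/\alpha})$, taking $m=n$ and using (4.2) proves (2.2).

Put $\widehat\psi(x)=n^{-1}\sum_j e^{ixZ_j}$. We have $1-|\psi(x)|\asymp x^\alpha$ and $E|\widehat\psi-\psi|^2=(1-|\psi|^2)/n\le Cx^\alpha/n$. By Bernstein's inequality for the real and imaginary parts,
$$P\{|\widehat\psi-\psi|>\tfrac12(1-|\psi|)\}\le4\exp(-cnx^\alpha).$$
Hence $E\{\max(|\widehat\psi|,|\psi|)^{2m-2}\}\le5\exp(-ct^\alpha)$. Now $|\widehat\psi^m-\psi^m|\le m|\widehat\psi-\psi|\max(|\widehat\psi|,|\psi|)^{m-1}$, so by the Cauchy–Schwarz inequality,
$$E|\widehat\psi(x)^m-\psi(x)^m|\le C(m/n)^{1/2}t^{\alpha/2}\exp(-ct^\alpha).\tag{4.5}$$

The alternating bootstrap has conditional characteristic function $|\widehat\psi(x)|^m$. If $\theta=0$ then $h>0$, so $||\widehat\psi|^m-h|\le|\widehat\psi^m-h|$. By (4.2), (4.4) and (4.5), the expected error is $O\{m^{1-2/\alpha}+(m/n)^{1/2}\}$. This equals $O(\zeta_n)$ for the stated $m$.

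For any $\theta$, the same bound holds for the law with characteristic function $\widehat\psi(x)^m$. The subsample bootstrap is a translate of that law by $-(m/n)^{1-1/\alpha}S_n$. The density of $H$ is bounded, and by (4.1),
$$E|S_n|=\frac2\pi\int_0^\infty\{1-\operatorname{Re}\psi(t/n^{1/\alpha})^n\}\,t^{-2}\,dt\le C.$$
The expected error is therefore $O\{m^{1-2/\alpha}+(m/n)^{1-1/\alpha}\}$, which equals $O(\eta_n)$ for the stated $m$.

**Step (b). Preparation for the lower bounds**

Fix $W$ and put $\epsilon=\max(n^{-1},E\|\widehat G_W-H\|)$. In view of (2.2), it suffices to prove that $\epsilon\ge c\zeta_n$, and that $\epsilon\ge c\eta_n$ if $\theta\neq0$. We may suppose $\epsilon$ smaller than any given constant, and hence $n$ large.

For a real vector $w$ define $\phi_w(t)=\prod_j\psi(w_jt)$ and
$$u=\sum_j|w_j|^\alpha,\qquad v=\sum_{w_j<0}|w_j|^\alpha,\qquad s=\sum_jw_j^2,\qquad D=(u-1)^2+v\sin^2\theta+s.$$
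Inside expectations these quantities are evaluated at $w=W$. Let $\widehat\phi$ be the characteristic function of $\widehat G_W$. Since $\sum W_jY_j=\sum W_jZ_j$, we have $E\widehat\phi=E\phi_W$. The following result is proved in Step (e).

**Lemma 4.1.** *Under (2.1) and (2.3), $E\min(1,D)\le C\epsilon$.*

Let $\mathcal E=\{D\le\delta_0\}$, where $\delta_0$ is a small constant. Then $P(\mathcal E^c)\le C\epsilon$ and $E(D;\mathcal E)\le C\epsilon$. In Steps (b)–(d), test functions are supported in $[1,2]$, and expansions are uniform in $t\in[1,2]$ and on $\mathcal E$. There $u\le2$ and $\max|w_j|\le\delta_0^{1/2}$, so (2.1) gives
$$\phi_w(t)=h(t)\{1+O(D^{1/2})\},\qquad\sum_j\{1-\psi(w_jt)\}=\Psi(t)+O(D^{1/2}).\tag{4.6}$$

We now use a change of measure, in the spirit of Chapman and Robbins (1951) but with a bounded complex multiplier. Let $y$ be large, $p=P(|Z|>y)\asymp y^{-\alpha}$, and $N_y$ the number of $j\le n$ with $|Z_j|>y$. For complex $\omega$ with $|\omega|\le1$ put $\Gamma=\omega^{N_y}$, where $0^0=1$. Suppose that
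$$|E\Gamma|=|1+p(\omega-1)|^n\ge c.\tag{4.7}$$
By independence, $E(\Gamma\widehat\phi)/E\Gamma=E\widetilde\phi_W$, where $\widetilde\phi_w(t)=\prod_j\widetilde\psi(w_jt)$ and
$$\widetilde\psi=\psi+\beta A,\qquad\beta=\frac{\omega-1}{1+p(\omega-1)},\qquad A(t)=E\{e^{itZ}-\psi(t);|Z|>y\}.$$
Moreover $|\widetilde\phi_w|\le1/|E\Gamma|\le C$. For a test function $\varrho$, (4.3) shows that $E\int\varrho(\widetilde\phi_W-h)\,dt$ and $E\int\varrho(\phi_W-h)\,dt$ are both $O(\epsilon)$. Subtracting, and discarding $\mathcal E^c$, we obtain
$$\Big|E\Big\{\int\varrho\,(\widetilde\phi_W-\phi_W)\,dt;\ \mathcal E\Big\}\Big|\le C\epsilon.\tag{4.8}$$

With $L$ as in Remark 2.2, put $B(t)=E\{L(tZ);|Z|>y\}$. Then
$$A(t)=itE(Z;|Z|>y)-B(t)+p\{1-\psi(t)\}.$$
The tail bound on $Z$, and the inequality $|L(x)|\le2\min(x^2,|x|)$, give for all real $t$,
$$|A(t)|\le C|t|y^{1-\alpha},\qquad|B(t)|\le C\min(|t|^\alpha,|t|y^{1-\alpha}).\tag{4.9}$$
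For small $|t|$, therefore, $\log(\widetilde\psi/\psi)=\beta\{A(t)+O(t^2)\}$. Sum this over the arguments $w_jt$. The terms linear in $w_j$ cancel because $\sum w_j=0$, leaving
$$\log\{\widetilde\phi_w(t)/\phi_w(t)\}=-\beta\Big\{\sum_jB(w_jt)+O(s+p)\Big\}.\tag{4.10}$$

**Step (c). Proof that $\epsilon\ge c\zeta_n$**

For a small constant $\delta_1$, take
$$y=(\delta_1/\epsilon)^{1/(2-\alpha)},\qquad\gamma=\min\{\delta_1,(np)^{-1/2}\},\qquad\omega=e^{i\gamma}.$$
Then $|E\Gamma|^2\ge(1-p\gamma^2)^n\ge\frac14$, so (4.7) holds. Also $|\beta|\asymp\gamma$.

Since $1-\psi(t)=EL(tZ)$, we have $B(t)=1-\psi(t)+O(t^2y^{2-\alpha})$. By (4.9), $\sum_j B(w_jt)=O(1)$. Hence, by (4.6) and (4.10),
$$\widetilde\phi_w-\phi_w=-\beta\{h\Psi+O(D^{1/2}+sy^{2-\alpha}+p+\gamma)\}.$$
Choose $\varrho$ with $\int\varrho h\Psi\,dt=1$. Then (4.8) yields
$$|\beta|\,\big|P(\mathcal E)+O(\epsilon^{1/2}+\delta_1+p)\big|\le C\epsilon,$$
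with constants not depending on $\delta_1$. Taking first $\delta_1$ and then $\epsilon$ small, we deduce that $\gamma\le C\epsilon$. This excludes $\gamma=\delta_1$. Thus $n^{-1}\le C\epsilon^2p\le C\epsilon^{(4-\alpha)/(2-\alpha)}$, as required.

**Step (d). Proof that $\epsilon\ge c\eta_n$ when $\theta\ne0$**

Replacing $Y$ by $-Y$ if necessary, assume that $\theta>0$. Take $y=n^{1/\alpha}$ and $\omega=0$. Then $p\asymp n^{-1}$, (4.7) holds, and $-\beta=(1-p)^{-1}\in[1,2]$.

The function $J(x)=P(Z>x)-P(Z<-x)$ exceeds $cx^{-\alpha}$ for $x\ge y$. Integrating by parts, we find that for all $t>0$,
$$\operatorname{Im}B(t)=(ty-\sin ty)J(y)+t\int_y^\infty(1-\cos tx)J(x)\,dx\ge c\min(t^\alpha,ty^{1-\alpha}).$$
The inequality follows from the second term when $ty\le1$, and from the first when $ty>1$. Put
$$B_+(t)=\sum_{w_j>0}B(w_jt),\qquad\Delta=\sum_{w_j>0}\min(w_j^\alpha,w_jy^{1-\alpha}).$$
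Then $\operatorname{Im}B_+\ge c\Delta$. By (4.9), $|B_+|\le C\Delta$, and the negative weights contribute $O(v)=O(D)$ to the sum in (4.10). Since the weights sum to zero, Hölder's inequality gives
$$\Delta\le y^{1-\alpha}\sum_{w_j<0}|w_j|\le y^{1-\alpha}n^{1-1/\alpha}v^{1/\alpha}=v^{1/\alpha}\le CD^{1/2}.$$
Consequently, by (4.6) and (4.10),
$$(\widetilde\phi_w-\phi_w)/h=|\beta|B_++O(D+n^{-1}).$$
In (4.8) take $\varrho=\varrho_0/h$, where $\varrho_0\ge0$ has integral 1. The imaginary part gives $E(\Delta;\mathcal E)\le C\epsilon$.

By Lemma 4.1, the event $\{D\le C_1\epsilon\}$ has probability at least $\frac12$ if $C_1$ is large. When $\epsilon$ is small it is contained in $\mathcal E$, and on it $u-v\ge\frac12$. Put $w_0=(4C_1\epsilon)^{1/(2-\alpha)}$. On this event the weights exceeding $w_0$ contribute at most $sw_0^{\alpha-2}\le\frac14$ to $u$. So the weights in $(0,w_0]$ contribute at least $\frac14$, whence $\Delta\ge\frac14\min\{1,(w_0y)^{1-\alpha}\}$.

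It follows that $(w_0y)^{1-\alpha}\le C\epsilon$. That is, $n^{-(\alpha-1)/\alpha}\le C\epsilon^{1/(2-\alpha)}$, as required.

**Step (e). Proof of Lemma 4.1**

We need the following lemma, proved in Step (f).

**Lemma 4.2.** *Under (2.1) and (2.3) there is a probability measure $\Pi$, whose density is a test function, such that $a\int t^\alpha\,\Pi(dt)=1$ and, for all $x>0$,*
$$\int|1-\psi(xt)|\,\Pi(dt)\le x^\alpha-c\min(x^2,x^\alpha).$$

For $\lambda>0$ define $I_\lambda(\phi)=\lambda^{-1}\int\{1-\phi(\lambda^{1/\alpha}t)\}\,\Pi(dt)$. For constants $0<\lambda'<\lambda$ and $\kappa$, to be chosen, put
$$\Lambda(\phi)=\kappa\sec\theta\,\operatorname{Re}I_{\lambda'}(\phi)-\operatorname{Re}\{e^{-i\theta}I_\lambda(\phi)\}.$$
We shall prove that, for every real vector $w$,
$$\Lambda(\phi_w)-\Lambda(h)\ge c\min(1,D).\tag{4.11}$$
This implies the lemma. Indeed $\Lambda$ is affine, so the expected value of the left-hand side equals $E\{\Lambda(\widehat\phi)-\Lambda(h)\}$, which is at most $C\epsilon$ by (4.3).

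Write $g(u)=\Lambda(e^{-u\Psi})$, so that $g(0)=0$ and $g(1)=\Lambda(h)$. We have
$$\frac d{du}I_\lambda(e^{-u\Psi})=\int\Psi e^{-u\lambda\Psi}\,d\Pi,$$
which equals $e^{i\theta}+O(\lambda)$ at $u=1$. We may therefore choose $\kappa=1+O(\lambda)$, uniformly in $\lambda'<\lambda$, so that $g'(1)=0$. The remaining constants are fixed in the order $\delta,\eta,\delta',\lambda,\lambda'$, where $\delta,\eta,\delta'$ are introduced below and $\lambda<\delta$.

*Case 1: $\lambda u\le\delta$.* Here $o(1)$ denotes a complex quantity that tends to zero with $\lambda u$, uniformly in $w$ and $\lambda$. Note that $\max|w_j|\le u^{1/\alpha}$ and $s\le u^{2/\alpha}$. For $t$ in $\lambda^{1/\alpha}$ times the support of $\Pi$,
$$\log\phi_w(t)=-u\Psi(t)+2iavt^\alpha\sin\theta-bst^2\{1+o(1)\},$$
and each term on the right is $o(1)$. Hence, with $m_2=\int t^2\,d\Pi$,
$$I_\lambda(\phi_w)-I_\lambda(e^{-u\Psi})=-2iv\sin\theta\,\{1+o(1)\}+bm_2\lambda^{(2/\alpha)-1}s\{1+o(1)\}.\tag{4.12}$$
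The same formula holds with $\lambda'$ in place of $\lambda$. Recall that $b<0$ and $\cos\theta>0$, and observe that $\operatorname{Re}(ie^{-i\theta})=\sin\theta$. If $\delta$ is small, and then $\lambda'/\lambda$ is small, it follows that
$$\Lambda(\phi_w)-g(u)\ge v\sin^2\theta+c\lambda^{(2/\alpha)-1}s.$$
Next,
$$\frac{d^2}{du^2}I_\lambda(e^{-u\Psi})=-\lambda e^{2i\theta}\Big\{a^2\int t^{2\alpha}\,d\Pi+o(1)\Big\}.$$
So $g''\ge c\lambda-C\lambda'\ge\frac12c\lambda$ on $[0,\delta/\lambda]$, and there $g(u)-g(1)\ge\frac14c\lambda(u-1)^2$. This proves (4.11) in Case 1. Taking $u=0$ shows also that $\Lambda(h)\le0$. In the other cases, therefore, it suffices to bound $\Lambda(\phi_w)$ below by a positive constant.

*Case 2: $\lambda u>\delta$ and $\lambda'u\le\delta'$.* We claim that for some $\eta\in(0,1)$, depending on $\delta$ but not on $\lambda$,
$$|I_\lambda(\phi_w)|\le(1-\eta)u\quad\text{whenever }\lambda u>\delta.\tag{4.13}$$
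By rescaling $w$ we may take $\lambda=1$. Lemma 4.2 gives
$$\int|1-\phi_w|\,d\Pi\le\sum_j\int|1-\psi(w_jt)|\,\Pi(dt)\le u-c\sum_j\min(w_j^2,|w_j|^\alpha).\tag{4.14}$$
This proves (4.13) if some $|w_j|^\alpha\ge u/2$. Otherwise, split the coordinates into two groups whose contributions $u_1,u_2$ to $u$ are both at least $u/4$. Let $\phi_w=\phi_1\phi_2$ be the corresponding factorization. By (4.1), $|\phi_1|\le e^{-c\delta}$ on the support of $\Pi$. Since $|1-\phi_w|\le|1-\phi_1|+|\phi_1||1-\phi_2|$, applying (4.14) to each group gives $\int|1-\phi_w|\,d\Pi\le u_1+e^{-c\delta}u_2$. This proves (4.13).

By (4.12), $\sec\theta\operatorname{Re}I_{\lambda'}(\phi_w)/u\to1$ uniformly as $\lambda'u\to0$. Choose $\delta'<1$ so that this ratio is at least $1-\eta/4$ when $\lambda'u\le\delta'$. Take $\lambda$ so small that $1-\eta/4\le\kappa\le2$. Since $u>1$ in Case 2,
$$\Lambda(\phi_w)\ge\{(1-\eta/4)^2-(1-\eta)\}u\ge\eta/2.$$

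*Case 3: $\lambda'u>\delta'$.* By (4.1), $\operatorname{Re}I_{\lambda'}(\phi_w)\ge(1-e^{-c\delta'})/\lambda'$, whereas $|I_\lambda(\phi_w)|\le2/\lambda$. Thus $\Lambda(\phi_w)\ge1$ if $\lambda'$ is small enough. This completes the proof of (4.11).

**Step (f). Proof of Lemma 4.2**

The argument is a continuous analogue of Pólya's theorem on positive forms (Hardy, Littlewood and Pólya (1952), Section 2.24). Put $d(t)=|1-\psi(t)|-at^\alpha$. By (2.1), $d(t)\sim bt^2\cos\theta$ as $t\downarrow0$, and $d(t)\sim-at^\alpha$ as $t\to\infty$. Choose $x_0>0$ such that $d(e^x)\le-ce^{2x}$ for $x\le-x_0$, and $d(e^x)\le-ce^{\alpha x}$ for $x\ge x_0$. For real $q$ define
$$K_\sigma(q)=\int_{-\infty}^\infty d(e^x)\exp\{-qx-x^2/(2\sigma^2)\}\,dx.$$
We show that $K_\sigma<0$ everywhere if $\sigma$ is large.

Let $\delta$ be small and put $E_{\delta,\sigma}=\int_0^\infty\exp\{-\delta x-(x+x_0)^2/(2\sigma^2)\}\,dx$. Splitting the integral for $K_\sigma$ at $\pm x_0$ gives
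$$e^{-qx_0}K_\sigma(q)\le C-cE_{\delta,\sigma}\quad(q\ge2-\delta),\qquad e^{qx_0}K_\sigma(q)\le C-cE_{\delta,\sigma}\quad(q\le\alpha+\delta),$$
with constants independent of $q,\delta,\sigma$. As $\sigma\to\infty$, $E_{\delta,\sigma}\to1/\delta$. Both bounds are therefore negative if $\delta$ is small and then $\sigma$ is large. On $[\alpha+\delta,2-\delta]$, $K_\sigma$ converges uniformly to $K$, which is continuous and is negative by (2.3). This proves the assertion.

Let $\Pi_0$ be the lognormal law with parameters $0$ and $\sigma^2$. Then $\int d(xt)\,\Pi_0(dt)$ is a positive multiple of $K_\sigma(-\sigma^{-2}\log x)$, so it is negative for every $x>0$. It is continuous in $x$. By dominated convergence it is asymptotic to negative multiples of $x^2$ and $x^\alpha$, at $0$ and $\infty$ respectively. Hence it is at most $-c\min(x^2,x^\alpha)$.

Finally, $|d(xt)|\le C\min(x^2,x^\alpha)(t^2+t^\alpha)$. The bound therefore survives, with a smaller $c$, when the density of $\Pi_0$ is smoothly cut off outside a large compact set. Renormalizing and dilating produces $\Pi$. $\square$

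**Proof of Theorem 2.3.** There are three steps.

**Step (a). Expansion of $\psi$, and part (i)**

Here $\psi$ is real, and
$$1-\psi(t)=2\int_0^\infty\{1-\cos(tx^{-1/\alpha})\}f(x)\,dx.$$
On a short interval $[0,x_1]$, subtract from $f$ a Taylor polynomial of high degree, which contains only even powers. The remainder, together with the integral over $x>x_1$, contributes an even function of $t$ that vanishes at zero and has as many derivatives as we wish. The monomial $x^{2j}$ contributes a multiple of
$$t^{(2j+1)\alpha}\int_{tx_1^{-1/\alpha}}^\infty(1-\cos z)\,z^{-1-(2j+1)\alpha}\,dz.$$
This is a multiple of $t^{(2j+1)\alpha}$, plus a power series in $t^2$ without constant term, plus a multiple of $t^{(2j+1)\alpha}\log t$ if $(2j+1)\alpha$ is an even integer. Thus for any $r>3$,
$$1-\psi(t)=at^\alpha+bt^2+P(t)+O(t^r)\quad\text{as }t\downarrow0,\tag{4.15}$$
where $P$ is a finite combination of powers exceeding 3, possibly multiplied by $\log t$. Since $Y$ has a density, (2.1) holds with $\theta=0$. Furthermore,
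$$1-\psi(t)-at^\alpha=\int\{1-\cos(t|x|^{-1/\alpha})\}\{f(x)-f(0)\}\,dx.$$
Dominated convergence and Fubini's theorem give
$$b=\tfrac12M(2),\qquad K(q)=M(q)\int_0^\infty(1-\cos t)\,t^{-1-q}\,dt.$$
Part (i) now follows from Theorem 2.1.

**Step (b). Construction of the weights for part (ii)**

By continuity of $M$, we have $K(q_1)>0$ for some $q_1\in(\alpha,2)$. The contrast $Y_{N+1}-N^{-1}\sum_{j\le N}Y_j$ has characteristic function $\chi(t)=\psi(t)\psi(t/N)^N$. Put
$$a'=a(1+N^{1-\alpha}),\qquad b'=b(1+N^{-1}),\qquad k(t)=1-\chi(t)-a't^\alpha.$$
Then $|k(t)|\le C\min(t^2,t^\alpha)$ uniformly in $N$, and $k(t)\to1-\psi(t)-at^\alpha$ as $N\to\infty$. So we may fix $N$ such that $\int_0^\infty k(t)t^{-1-q}\,dt$ is positive at $q=q_1$. This integral is continuous in $q$ and tends to $-\infty$ as $q\downarrow\alpha$. Fix a zero $q\in(\alpha,2)$, and put $\nu(dw)=w^{-1-q}\,dw$ on $(0,\infty)$. By scaling,
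$$\int k(tw)\,\nu(dw)=0\quad\text{for all }t>0.\tag{4.16}$$

Given $0<\epsilon<\frac12$, let $m=n^{2\epsilon}$, and choose $r>3$ so large that $m^{1-r/\alpha}\le n^{-1/2}$. By (4.15),
$$k(t)=b't^2+P_1(t)+O(t^r)\quad\text{on }(0,1].$$
Here $P_1$ lies in a finite-dimensional space $\mathcal V$ spanned by functions $t^\rho(\log t)^l$ with $\rho>2$. We may take $\mathcal V$ to be invariant under dilations.

For all small $\gamma\ge0$ there is a finite positive measure $\nu_\gamma$, affine in $\gamma$ and equal to $\nu$ on $(1,\infty)$, such that
$$\int w^2\,d(\nu_\gamma-\nu)=\gamma,\qquad\int Q\,d(\nu_\gamma-\nu)=0\quad\text{for all }Q\in\mathcal V.\tag{4.17}$$
To construct it, delete the part of $\nu$ on $(0,w_1)$. Since $q<2$, this changes the integrals in (4.17) by amounts that tend to zero with $w_1$. The function $w^2$ and a basis of $\mathcal V$ are linearly independent on $[\frac12,1]$, so they admit bounded dual functions there. Using these, add a signed density on $[\frac12,1]$ that restores (4.17). For a small fixed $w_1$ and all small $\gamma$, this density is less than 1 in absolute value, so $\nu_\gamma$ is positive.

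Put $e(\gamma)=\int w^\alpha\,d\nu_\gamma$, which is finite because $q>\alpha$. By (4.16) and (4.17), uniformly in $0<t\le1$ and small $\gamma$,
$$\int\{1-\chi(tw)\}\,\nu_\gamma(dw)=a'e(\gamma)t^\alpha+\gamma b't^2+O(t^r).\tag{4.18}$$
Choose $\tau$ and $\gamma$ so that
$$ma'e(\gamma)\tau^\alpha=a,\qquad m\gamma(1+N^{-1})\tau^2=n^{1-2/\alpha}.$$
Eliminating $\tau$ gives $\gamma\,e(\gamma)^{-2/\alpha}=C(m/n)^{(2/\alpha)-1}$. For large $n$ this has a solution $\gamma$ that tends to zero. Then $\tau\asymp m^{-1/\alpha}$.

Let $V_1,\ldots,V_{n_0}$ be the points of a Poisson process with intensity $m\nu_\gamma$, and put $n_1=(N+1)n_0$. If $n_1>n$, set $W=0$. Otherwise, draw $n_0$ disjoint ordered blocks of $N+1$ indices at random. In the $l$th block, give weight $\tau V_l$ to the last index and $-\tau V_l/N$ to each of the others. All remaining weights are zero. Clearly $\sum W_j=0$.

**Step (c). Completion**

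Let $\bar G$ be the distribution function of $\tau\sum_lV_lT_l$, where the $T_l$ are independent of one another and of the process, and have characteristic function $\chi$.

Condition on the Poisson process, and suppose $1\le n_1\le n$. The bootstrap distribution function is then a $U$-statistic of degree $n_1$. By Hoeffding's (1963) representation, it is an average of empirical distribution functions, each based on $\lfloor n/n_1\rfloor$ independent copies of $\tau\sum_lV_lT_l$. By the inequality of Dvoretzky, Kiefer and Wolfowitz (1956), its expected uniform distance from its mean is at most $C(n_1/n)^{1/2}$. Since $E(n_1)\le Cm$, averaging over the process gives
$$E\|\widehat G_W-\bar G\|\le CE(n_1/n)^{1/2}+P(n_1>n)=O\{(m/n)^{1/2}\}.\tag{4.19}$$

The characteristic functions of $\bar G$ and $G_n$ are respectively
$$\bar g(t)=\exp\Big[-m\int\{1-\chi(\tau tw)\}\,\nu_\gamma(dw)\Big],\qquad g_n(t)=\psi(t/n^{1/\alpha})^n.$$
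Both are bounded in modulus by $\exp\{-c\min(t^\alpha,m)\}$ for $t>0$. For $g_n$ this follows from (4.1). For $\bar g$, use (4.1) and restrict the integral, whose integrand is nonnegative, to $1<w<2$.

When $0<t\le1/\tau$, (4.18) and (4.15) give
$$\log\bar g(t)=-at^\alpha-n^{1-2/\alpha}bt^2+O(m^{1-r/\alpha}t^r),$$
$$\log g_n(t)=-at^\alpha-n^{1-2/\alpha}bt^2+O(n^{-1}t^{2\alpha}+n^{1-3/\alpha}t^3).$$
In that range, therefore,
$$|\bar g(t)-g_n(t)|\le Cn^{-1/2}(t^{2\alpha}+t^3+t^r)\exp(-ct^\alpha).$$
For $t>1/\tau$ the difference is at most $2e^{-cm}$. Applying (4.2) with $T=n$ gives $\|\bar G-G_n\|=O(n^{-1/2})$. Together with (4.19), this shows that $R_n=O(n^{-1/2+\epsilon})$. $\square$

## References

Athreya, K. B. (1987). Bootstrap of the mean in the infinite variance case. *Ann. Statist.* **15**, 724-731.

del Barrio, E. and Matrán, C. (2000). The weighted bootstrap mean for heavy-tailed distributions. *J. Theoret. Probab.* **13**, 547-569.

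Bickel, P. J. and Yahav, J. A. (1988). Richardson extrapolation and the bootstrap. *J. Amer. Statist. Assoc.* **83**, 387-393.

Cavaliere, G., Georgiev, I. and Taylor, A. M. R. (2013). Wild bootstrap of the sample mean in the infinite variance case. *Econometric Rev.* **32**, 204-219.

Chapman, D. G. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.* **22**, 581-586.

Cornea-Madeira, A. and Davidson, R. (2015). A parametric bootstrap for heavy-tailed distributions. *Econometric Theory* **31**, 449-470.

Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.* **27**, 642-669.

Hall, P. and Jing, B.-Y. (1998). Comparison of bootstrap and asymptotic approximations to the distribution of a heavy-tailed mean. *Statist. Sinica* **8**, 887-906.

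Hall, P. and Mammen, E. (1994). On general resampling algorithms and their performance in distribution estimation. *Ann. Statist.* **22**, 2011-2030.

Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* **12**, 1079-1084.

Hardy, G. H., Littlewood, J. E. and Pólya, G. (1952). *Inequalities*, 2nd edition. Cambridge University Press.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13-30.

Ibragimov, I. A. and Linnik, Yu. V. (1971). *Independent and Stationary Sequences of Random Variables.* Wolters-Noordhoff, Groningen.

Ishwaran, H., James, L. F. and Zarepour, M. (2009). An alternative to the $m$ out of $n$ bootstrap. *J. Statist. Plann. Inference* **139**, 788-801.

Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics.* Wiley, New York.

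LePage, R., Woodroofe, M. and Zinn, J. (1981). Convergence to a stable distribution via order statistics. *Ann. Probab.* **9**, 624-632.

Mason, D. M. and Newton, M. A. (1992). A rank statistics approach to the consistency of a general bootstrap. *Ann. Statist.* **20**, 1611-1624.

Petrov, V. V. (1975). *Sums of Independent Random Variables.* Springer, New York.

Romano, J. P. and Wolf, M. (1999). Subsampling inference for the mean in the heavy-tailed case. *Metrika* **50**, 55-69.
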